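# Lower Bounds for Continual Learning Routing in IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns $T$ tasks at different locations can reduce forgetting by reordering its visits, at the price of extra travel. In the overparameterized case, Hao and Duan approximate the sum of the two costs within $\frac32+r^{1-T}$, where $r=1-n/m$ for $n$ samples and $m$ features. They lose a factor $\frac32$ in travel and a factor $r^{1-T}$ in forgetting. We prove that an exponential loss is unavoidable: unless P = NP, every polynomial-time algorithm with a constant travel factor has forgetting factor $r^{-\Omega(T)}$. We further prove that the sum cannot be approximated within $o(\log\log T)$ unless NP has randomized quasi-polynomial-time algorithms. The latter bound extends to offline reordering buffers, even when the algorithm's buffer is larger by a polylogarithmic factor.

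## I. Introduction

In continual learning (CL), one model is trained on a sequence of tasks, and what it forgets depends on their order (e.g., [2], [3], [4]). In an IoT network the tasks are geographically separated, so changing the order also changes the travelling cost.

Hao and Duan [1] formulate the problem of minimizing forgetting loss plus travelling cost and prove it NP-hard. Their algorithm has ratio $\frac32$ in the underparameterized case, which reduces to the travelling salesman path problem by trying all endpoints. In the overparameterized case its ratio is $\frac32+r^{1-T}$. To our knowledge, the only approximation lower bound available in the literature is the small constant inherited from the travelling salesman problem (e.g., [5]).

The closest routing problems constrain when each request may be served. The offline reordering buffer problem is NP-hard [6], and has a logarithmic approximation in general metrics with about four times the buffer space [7]. Bosman and Olver [8] give a doubly logarithmic approximation for deliveries with time windows.

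We study *how far the overparameterized guarantee can be improved by any efficient algorithm*.

- For every constant travel factor of at least $\frac32$, the best forgetting factor attainable in polynomial time is $r^{-\Theta(T)}$, unless P = NP (Propositions 1 and 2). Only the constant in the exponent of [1] can be improved.
- Reducing the forgetting factor to $\exp(T^{1-\varepsilon})$ requires a travel factor $\Omega(\log\log T)$, unless NP has randomized quasi-polynomial-time algorithms. The same bound therefore holds for the overall ratio (Proposition 3).

Our reductions start from the set cover instances of Lund and Yannakakis [9] and borrow four ideas. Chuzhoy and Naor [10] use nested time scales to prove doubly logarithmic hardness. Andrews [11] uses high girth to exclude unintended paths. Finding a scale at which a walk is nearly straight is the coarse differentiation method of Eskin, Fisher and Whyte (see [12]). Our nearly disjoint code vectors are the designs of Nisan and Wigderson [13].

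## II. System Model and Problem Formulation

We first recall the model of [1]. We then separate an approximation guarantee into its two factors.

### A. System Model

There are $T$ regions with metric travelling costs $c_{u,v}$. Region $v$ supplies $n$ samples of a Gaussian linear regression task with $m\ge n+2$ features, ground truth $w_v^*$ and noise variance $\sigma^2$. The initial predictor is $w_0$. The agent knows bounds $\Delta_{u,v}\ge\|w_u^*-w_v^*\|^2$ and $\Delta_{v,0}\ge\|w_v^*-w_0\|^2$.

Put $r=1-n/m$ and $\rho=r^{1-T}$, and call $a_v=\sum_u\Delta_{u,v}$ the *score* of $v$. For a route $\tau$, which is a permutation of the regions, the objective of [1] is $F(\tau)+C(\tau)$, where

$$F(\tau)=\frac{1-r}{T}\sum_{t=1}^Tr^{T-t}a_{\tau_t}+\frac{r^T}{T}\sum_v\Delta_{v,0}+\frac{(1-r^T)m\sigma^2}{m-n-1},\qquad C(\tau)=\frac1T\sum_{t<T}c_{\tau_t,\tau_{t+1}}.$$

All inputs are rationals written in binary.

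### B. Problem Formulation

Let OPT be the minimum of $F+C$. An algorithm is a *$(\beta,\varphi)$-approximation* if its route satisfies

$$C(\tau)\le\beta\,\mathrm{OPT}\quad\text{and}\quad F(\tau)\le\varphi\,\mathrm{OPT}.$$

The analysis in [1] gives a $(\frac32,\rho)$-approximation. Any algorithm with overall ratio $\beta$ is a $(\beta,\beta)$-approximation.

Our hard instances of this problem use loose bounds $\Delta$, so we also treat known ground truths and exact $\Delta$. Let $\bar w$ be the mean ground truth. Even the best fixed predictor has forgetting loss $V=\frac1T\sum_v\|w_v^*-\bar w\|^2$, and expanding the squares gives

$$F(\tau)-V=(1-r)\sum_tr^{T-t}\|w^*_{\tau_t}-\bar w\|^2+r^T\|w_0-\bar w\|^2+\frac{(1-r^T)m\sigma^2}{m-n-1}.\tag{1}$$

The *excess version* uses (1) in place of $F$. All our CL results hold for both versions. Subtracting $V$ is necessary: with exact $\Delta$ and $V$ retained, the best rotation of a double-tree tour has ratio 2, by averaging (1) over the rotations.

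## III. Time Windows in the Forgetting Loss and Their Hardness

We first show that the forgetting loss can enforce nested time windows. We then construct two hard families of such windows. Proofs are in the Appendix.

### A. From Time Windows to Forgetting

A *window instance* consists of:

- an undirected graph with edge lengths, and a depot joined to every vertex by an edge of length 1;
- $H$ days and $L$ partitions of the days into intervals called *windows*, at levels $0,\dots,L-1$, each refining the previous one;
- $Z$ requests, each specifying a vertex and a window at some level.

A *trip* is a walk in the graph, and costs its length plus 2. A *schedule* assigns trips to days so that every request is visited during its window. Up to a factor 2, this is a special case of the Steiner tree over time problem of [8].

**Lemma 1.** *Take a window instance, an integer $Y\ge H$ and an even $E\ge2$. Put $\Lambda=\lceil4ZHL/Y\rceil$ and $\gamma=\Lambda^{-L}$. There is $T\in[E,EZ/\gamma]$ such that, for any $m,n,\sigma$, we can build a $T$-region instance in time polynomial in $T$ and the input size. After a change of units, it satisfies the following.*

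1. *If some schedule costs at most $Y$, then $\mathrm{OPT}\le3Y$.*
2. *Any route with $F(\tau)<\frac\gamma4\rho^\gamma Y$ can be efficiently turned into a schedule of cost at most $C(\tau)+4Y$.*

Thus $\gamma$ determines the exponent of the forgetting factor that we can rule out.

### B. Hardness with a Bounded Number of Days

We use the following form of the reduction in [9].

**Lemma 2.** *For every large integer $g$, a 3SAT formula of size $N$ can be mapped in time $N^{O(g)}$ to a set system $(U,\mathcal S)$ and an integer $k$. Set sizes, element frequencies and $|U|/k$ are at most $D=2^{O(g)}$. If the formula is satisfiable, $k$ sets cover $U$. Otherwise, every $\mathcal C\subseteq\mathcal S$ satisfies*

$$|\mathcal C|+\Big|U\setminus\bigcup\mathcal C\Big|\ge gk.\tag{2}$$

A reduction has *gap $G$* if it outputs a window instance and an integer $Y\ge H$, with optimal cost at most $Y$ for satisfiable formulas and at least $GY$ otherwise.

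**Lemma 3.** *For every constant $G$, there is a deterministic polynomial-time reduction with gap $G$ in which $H$, $L$ and $Z/Y$ are bounded by constants.*

These three bounds make $\gamma$ a constant in Lemma 1.

### C. Hardness with a Growing Number of Days

Call a family of trips *admissible* if each trip can be assigned one window per level so that every request lies on a trip assigned to its window. Every schedule is admissible.

**Lemma 4.** *There is a randomized reduction running in time $2^{\operatorname{polylog}N}$ with gap $G=\Omega(\log\log N)$. The satisfiable case always holds. In the unsatisfiable case, with probability at least $9/10$, every admissible family costs at least $GY$.*

## IV. Limits on Approximation Algorithm Design

We first determine what a constant travel factor can achieve. We then bound the overall ratio and extend that bound to reordering buffers.

### A. Algorithms with a Constant Travel Factor

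Extra travel reduces the exponent in a simple way.

**Proposition 1.** *For every integer $q\ge1$, there is a polynomial-time $(\frac{3q}2,\rho^{1/q})$-approximation.*

However, no constant travel factor removes the exponent.

**Proposition 2.** *For every $\beta\ge1$, there are $\delta>0$ and $\rho_0$ such that no polynomial-time $(\beta,\rho^\delta)$-approximation exists unless P = NP. This holds for any prescribed efficiently computable $m(T),n(T)$ with $\rho\ge\rho_0$ for all large $T$, and in particular for any fixed $m,n$.*

Taking $n=1$ and $m=\lceil\varepsilon T\rceil$ for a small constant $\varepsilon$ gives the following.

**Corollary 1.** *Every constant overall ratio is NP-hard to attain, even when $m/n=\Theta(T)$, $\rho=O(1)$, and all scores are within a constant factor of each other.*

The ratio $\frac32$ obtained in [1] for $m\gg n$ is a limit at fixed $T$. Corollary 1 shows that $m/n\to\infty$ does not suffice for any algorithm when $T$ also grows.

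### B. The Overall Approximation Ratio

**Proposition 3.** *There is an absolute $c>0$ with the following property. Fix $m\ge n+2$, $\sigma$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$, no randomized quasi-polynomial-time algorithm is a*

$$\big(c\log\log T,\ \exp(T^{1-\varepsilon})\big)\text{-approximation}.$$

*In particular, none has overall ratio $c\log\log T$.*

Unlike Corollary 1, this result uses exponentially spread scores. Window instances have an $O(\log\log H)$-approximation [8], so a larger lower bound would need a different kind of instance.

### C. Reordering Buffers

In the offline reordering buffer problem, a server reads a known sequence of $T$ requests in a metric space. It may hold at most $b$ unserved requests, and it minimizes its travel.

**Corollary 2.** *Under the assumption of Proposition 3, there is $c'>0$ such that, for every constant $a\ge0$, no polynomial-time algorithm with buffer $b\log^aT$ is within a factor $c'\log\log T$ of the optimum with buffer $b$.*

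Thus the constant-factor bicriteria guarantee of [7] for trees cannot extend to general metrics.

## V. Conclusion

Under standard complexity assumptions, overparameterized CL routing with a constant travel factor must lose an exponential factor in forgetting, and its overall approximation ratio is $\Omega(\log\log T)$. We have not determined the best dependence of $\delta$ on $\beta$, and we do not give an algorithm matching the second bound.

## Appendix

### A. Proof of Lemma 1

Replace each level-$i$ request by $E\Lambda^{i+1}$ regions at its vertex. Then $\zeta:=EZ\ge\gamma T$. Let $t_z$ count the regions whose windows start on or before day $z$. If the window of $v$ ends on day $z$, put $d_v=t_z$. Let $\psi_v$ be the largest power of 4 not exceeding $Yr^{d_v-T}/T$.

Pair up the regions of each request, and let $s$ be a large power of 4.

- In the original version, put $\Delta_{v,v'}=sT\psi_v$ for partners, and set all other bounds to zero.
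- In the excess version, give partners the ground truths $\pm\sqrt{s\psi_v}\,e_1$, and put $w_0=0$.

Let $c$ be $(1-r)sT$ times the shortest-path distance, including depot edges. In units of $(1-r)s$, $C$ is the route's length, and $F$ is $\sum_tr^{T-t}\psi_{\tau_t}$ plus the noise term. Choose $s$ so that this term is at most $Y$. Region $v$ at position $t$ contributes between $\frac Y{4T}r^{d_v-t}$ and $\frac YTr^{d_v-t}$.

For part 1, follow the schedule and visit all regions of a request when it is served. Every $v$ has position at most $d_v$, so $F\le2Y$ and $C\le Y$.

For part 2, give day $z$ the positions in $(t_{z-1}+\zeta,\,t_z+\zeta]$, with day 1 starting at position 1. A region visited after its window contributes at least $\frac Y{4T}\rho^\gamma$. Hence fewer than $\zeta$ regions are late.

Consider a level-$i$ window starting on day $z+1>1$. Any window containing both $z$ and $z+1$ has level below $i$, so such windows account for at most $\zeta\Lambda^i$ regions. Regions whose windows end by day $z$ therefore occupy at least $t_z-\zeta\Lambda^i-\zeta$ of the first $t_z+\zeta$ positions. It follows that at most $3\zeta\Lambda^i$ regions of our window are early.

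A request is missed only if all its regions are early or late. So each window misses at most $4\zeta\Lambda^i/(E\Lambda^{i+1})=4Z/\Lambda$ requests. There are at most $HL$ windows, hence at most $Y$ missed requests. Serve each by a separate trip of cost 2. Connecting each day's path to the depot adds at most $2H\le2Y$. ∎

### B. Proof of Lemma 2

Put $t=4g$. We use two known results.

- The PCP theorem and parallel repetition [14], [15] give, in time $N^{O(t)}$, a projection game on a regular bipartite graph, with degree and alphabet sizes $2^{O(t)}$. Its value is 1 for satisfiable formulas and at most $2^{-\Omega(t)}$ otherwise. (Duplicating vertices makes the usual biregular game regular.)
- In time $\operatorname{poly}(2^t,q)$, one can construct a set $X$ and subsets $X_1,\dots,X_q$ such that any cover of $X$ by at most $t$ of these subsets and their complements contains some pair $X_b,\,X\setminus X_b$ [9].

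Let $U$ consist of the pairs $(e,x)$, where $e$ is an edge with projection $\pi_e$ and $x\in X$. A right vertex with label $b$ defines the set of incident pairs with $x\in X_b$. A left vertex with label $a$ defines the set of incident pairs with $x\notin X_{\pi_e(a)}$. Let $k$ be the number of vertices. The size bounds are immediate, and a satisfying labelling gives a cover of size $k$.

Given a cover of size below $gk$, at least half the edges have at most $t$ labels on their endpoints. Each such edge has a consistent pair of labels. Choosing one label per vertex at random gives value at least $1/(2t^2)$, which is impossible in the unsatisfiable case. Adding one set per uncovered element now proves (2). ∎

### C. Proof of Lemma 3

Apply Lemma 2 with a constant $g\ge12G$, and call the sets *types*. We repeatedly refine a window instance, maintaining three properties.

- The edges are partitioned into *lines*, one per day and type. Each line is a path of $q$ edges of length $1/q$.
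- Distinct lines sharing a vertex have intersecting types.
- For every cover, traversing each day's lines with types in that cover serves all requests.

The last property gives the satisfiable case with $Y=3kH$. We start with one day, $q=1$, disjoint edges and no requests.

**The gluing pattern.** Let $D_0$ be large in terms of $D$ alone. Put $M=DD_0+1$ and $R=8qM+2$. Colour $U$ with a constant number of colours so that distinct elements within distance $R$ in the element–set incidence graph have different colours.

For an even $P$, let $\Gamma=[P]\times[Hq]$. For each colour and each $a\in[D_0]$, we need a family of tuples in $\Gamma^D$, no two of which agree in any position. Together the families must satisfy:

(a) The bipartite multigraph joining each tuple to the first coordinates of its $D$ entries has no cycle of length at most $R$.

(b) For every colour and all $X_1,\dots,X_D\subseteq\Gamma$ of size $|\Gamma|/2$, at least $|\Gamma|$ tuples of that colour lie in $\prod_jX_j$.

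Generate each family from $D$ independent random permutations of $\Gamma$. For fixed $X_j$, the hypergeometric tail bound shows that a family has at least $2^{-D-1}|\Gamma|$ tuples in the product, except with probability $e^{-\Omega_D(|\Gamma|)}$. Half the families of one colour fail with probability at most $2^{D_0}e^{-\Omega_D(D_0|\Gamma|)}$. For large $D_0$, a union bound over the at most $2^{D|\Gamma|}$ choices of sets and over the colours gives (b) with $2|\Gamma|$ tuples, with probability tending to 1 as $P\to\infty$.

There are $O(P^{2j})$ possible cycles of length $2j\le R$, each present with probability $O(P^{-2j})$. So for some outcome, deleting $O(1)$ tuples gives both (a) and (b). The pattern has constant size and can be found by exhaustive search.

**Refinement.** Take $P$ copies of the current instance on consecutive blocks of days, and call their vertices and edges *old*. Index the old edges of each type by $\Gamma$, with the first coordinate naming the copy. Subdivide every edge into $M$ equal short edges. On each old edge of type $S$, reserve an interior vertex for each $(e,a)\in S\times[D_0]$.

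Let $e$ belong to the sets $S_1,\dots,S_d$. For every $a$, and every tuple $(v_1,\dots,v_D)$ in the $a$-th family of the colour of $e$, identify the vertices reserved for $(e,a)$ on edge $v_j$ of type $S_j$, for $j\le d$. Place a new request there, with the whole horizon as its window. This window is the new level 0. The three properties are preserved, and by (a) no two vertices of one copy are identified.

We claim that *a walk of length below 4 between vertices of copy $p$, using no edge of copy $p$, is closed*. Its changes of copy trace a walk in the multigraph of (a) that avoids $p$ and joins two tuples adjacent to $p$. By (a), these tuples coincide. The elements at the two ends thus have the same colour. By the second property they are within distance $R$, so they are equal. This proves the claim.

**Gain from one refinement.** Assume the formula is unsatisfiable. Write the old and new optima as $\omega kH$ and $\omega'kPH$. In an optimal new schedule, process each trip on a day of copy $p$ as follows.

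1. Trim it to start and end at old vertices of copy $p$. Delete it if it has none.
2. Delete each maximal subwalk using no edge of copy $p$. If the subwalk is not closed, split the trip there. By the claim, this adds 2 and saves at least 4.
3. Trim the resulting trips as in step 1. Between consecutive visits to old vertices, keep one direct traversal if the vertices differ, and nothing otherwise.

The result is a schedule for every copy, so it costs at least $\omega kPH$. We saved at least half the length of the deleted steps. A new request lying on no retained old edge was an endpoint of a deleted step, or formed a deleted trip by itself. Each such request therefore accounts for a saving of at least $1/(4qM)$.

Suppose $\omega'<g/4$. Then fewer than $gk/2$ types have more than half their old edges retained. By (2), at least $gk/2$ elements lie in none of these types. By (b), each such element gives $|\Gamma|=PHq$ requests on no retained edge. Hence

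$$\omega'\ge\min\{g/4,\ \omega+g/(8M)\}.$$

Since $M$ depends only on $D$, after $L=2M$ refinements the optimum is at least $gkH/4\ge GY$. The number of days is constant, and $Z=O(|U|)=O(k)$. ∎

### D. Proof of Lemma 4

High girth makes the previous instances grow too quickly. Here we place the lines in an abelian group. Shortcuts then exist, but we show that a cheap family of trips gains little from them at some scale.

Apply Lemma 2 with $g=\lceil\log\log N\rceil$. Enlarge $D=\operatorname{polylog}N$ so that it is even and at least $\log_2|U|$. All estimates assume $D$ is large. Choose a prime $B\in[D^4,2D^4]$, and put

$$J=D^2B,\quad d=JB^2,\quad \kappa=\frac1{4D^2},\quad R=\frac{10}\kappa,$$

$$K=D^{30},\quad W=K^2,\quad L=K^6,\quad\lambda_i=K^{4i+3},\quad Q=\lambda_L.$$

**Step 1: types and items.** Choose $\operatorname{col}:\mathcal S\to\mathbb F_B$ so that intersecting sets have different colours. A *type* is now an element of $\mathcal S\times\mathbb F_B$. Each $(e,a,b)\in U\times\mathbb F_B^2$ indexes an *item*, the set of types

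$$\{(S,\ a+b\operatorname{col}(S)):S\ni e\}.$$

A type lies in at most $DB$ items, and two types share at most $D$ items. Greedily partition the items into classes $\mathcal M_1,\dots,\mathcal M_J$, each consisting of pairwise disjoint items.

A *bundle of weight $\omega\le R$* is a set of items for which some measure $\mu$ on types, of mass at most $\omega$, has $\mu(h)\ge1$ for all its items $h$. A bundle has at most $RJ$ items.

**Lemma 5.** *In the unsatisfiable case, bundles of total weight $\omega^*$ miss at least $gkB^2-3B\omega^*$ items.*

*Proof.* For one bundle, call a type $s$ heavy if $\mu_s\ge\frac12$. There are at most $2\omega$ heavy types. An item of the bundle with no heavy type has $\sum_{s\ne s'\in h}\mu_s\mu_{s'}\ge\frac12$, so there are at most $2D\omega^2\le B\omega$ such items.

Each pair $(a,b)$ gives a copy of the set system, and each type lies in $B$ copies. Summing (2) over the copies shows that at least $gkB^2-2B\omega^*$ items contain no heavy type of any bundle. At most $B\omega^*$ of these belong to a bundle. ∎

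Assign to each item $h$ a different polynomial of degree below $D$ over $\mathbb F_B$, and let $f_h\in\{0,1\}^{B^2}$ indicate its graph. Then $\langle f_h,f_h\rangle=B$, and $\langle f_h,f_{h'}\rangle\le D$ for $h\ne h'$. For a type $s$, define $u_s=(u_s^1,\dots,u_s^J)\in\{0,1\}^d$. Here $u_s^j=f_h$ if $s\in h\in\mathcal M_j$, and $u_s^j=0$ if there is no such $h$.

**Step 2: a random table.** Choose $\chi:\mathbb Z_W^{d+1}\to[J]$ uniformly at random. Let $\mathcal A=\{0,\dots,W-K-1\}^{d+1}$, so $|\mathcal A|\ge W^{d+1}/2$. A *segment* is the set of points of $\mathcal A$ on the real line segment between two points of $\mathcal A$.

**Lemma 6.** *With probability at least $9/10$, for all $j$, all $\ell\ge0$, and every $X$ obtained from $\mathcal A$ by deleting $\ell$ segments,*

$$|X\cap\chi^{-1}(j)|\ge\frac{|X|}{2J}-D^{15}(\ell+1).$$

*Proof.* The left side is a binomial variable $\Xi$ with $\mathbb Ee^{-\Xi}\le e^{-|X|/(2J)}$. By Markov's inequality, the bound fails with probability at most $e^{-D^{15}(\ell+1)}$. For each $\ell$ there are at most $J|\mathcal A|^{2\ell}$ choices, and $\ln|\mathcal A|=O(D^{14}\log D)$. Sum over $\ell$. ∎

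**Step 3: the instance.** Let $A$ be the additive group of tuples $\xi=(x,(p_l,y_l)_{0\le l<L})$. Here $x,p_l\in\mathbb Z_Q^d$, and $y_l$ consists of $W$ blocks in $\mathbb Z_Q^{B^2}$, indexed modulo $W$. The vertices are the pairs $(\theta,\xi)$ with *clock* $\theta\in\{0,\dots,Q\}$.

At level $l$, a vertex has *layer* $\nu$ and *phase* $\phi\in\{0,\dots,7\}$, defined by $\lfloor\theta/\lambda_l\rfloor=8\nu+\phi$. Its *address* is $(\nu,\lfloor p_l/\lambda_l\rfloor)\bmod W$, and its *class* $j$ is the value of $\chi$ at that address.

Define a homomorphism $\Phi_{\theta,\xi}:\mathbb Z^d\to A$. The image of $u=(u^1,\dots,u^J)$ has $x=u$ and, at each level $l$:

- $p_l=2u$ in phases 0, 1, 6 and 7;
- block $\nu$ of $y_l$ equal to $u^j$ in phase 2, and to $-u^j$ in phase 5;
- all other entries zero.

For every type $s$ and every $\theta<Q$, an edge of type $s$ and length $1/Q$ joins $(\theta,\xi)$ to $(\theta+1,\xi+\Phi_{\theta,\xi}(u_s))$. The *line* $(s,z)$ takes $Q$ such steps from $(0,z)$. In each layer, a line raises a bump in $y_l$ and lowers it again, while $p_l$, and hence the class, stays fixed.

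Consider the decreasing subgroups

$$A_i=\{\xi\in\lambda_iA:\ p_l=x\text{ and }y_l=0\text{ for all }l\le i\}.$$

The days are the elements of $A$, ordered so that all cosets of these subgroups are intervals. The level-$i$ windows are the cosets of $A_i$.

A level-$i$ *site* is a vertex $(\theta,\xi)$ with $\theta=(8\nu+4)\lambda_i$. If its level-$i$ class is $j$, it creates a request for each $h\in\mathcal M_j$. This request has window $\xi+A_i$, and its vertex is obtained from the site by adding $\lambda_if_h$ to block $\nu$ of $y_i$. The instance has size $2^{\operatorname{poly}(D)}$. Put $Y=3kB|A|$.

**Step 4: the satisfiable case.** Fix a type $s$ and $\theta=(8\nu+4)\lambda_i$. Map $z$ to the position of line $(s,z)$ at clock $\theta$, and then subtract the bump $\lambda_iu_s^j$ from block $\nu$ of $y_i$. This is a bijection of $A$, because each operation translates $x$ and the $p_l$ by constants, and translates each $y_l$ by a function of an unchanged $p_l$.

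The displacement lies in $A_i$. Indeed, $x$ and the $p_l$ with $l\le i$ have all moved by $\theta u_s$, and no bump remains at these levels. At higher levels the increments are constant on each phase, so their sums are divisible by $\lambda_i$.

Consequently, for every $s\in h$, a request with item $h$ lies on some line $(s,z)$ with $z$ in its window. Given a cover of size $k$, traverse on day $z$ the $kB$ lines $((S,a),z)$ with $S$ in the cover. This is a schedule of cost $Y$.

**Step 5: choosing a scale.** From now on, assume that the formula is unsatisfiable and that the conclusion of Lemma 6 holds. Fix an admissible family. Pad each trip with idle steps to a positive multiple of $K^{4L}$ steps. The total number $N^*$ of steps is at most $Q$ times the cost.

To a step of type $s$, associate the vector

$$X=\big(\pm1,\ \pm u_s,\ (\mathbf 1[s\in h])_h\big),$$

where the sign is that of the clock change. Idle steps have $X=0$. Then $\|X\|^2\le1+d+J\le K$.

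Cut the trips into runs of $K^{4i}$ steps. Let $\mathcal E_i$ be the average, over these runs, of the squared norm of the run's mean vector. Then $K\ge\mathcal E_0\ge\dots\ge\mathcal E_L\ge0$, so some $i<L$ has $\mathcal E_i-\mathcal E_{i+1}\le K^{-5}$. Fix this level and write $\lambda=\lambda_i$.

Call the runs of length $K^{4i+4}=K\lambda$ *pieces*, and let $\Pi$ be their number. The *variance* of a piece is the mean squared distance between its mean $\bar X$ and the means of its runs of length $K^{4i}$. The average variance is $\mathcal E_i-\mathcal E_{i+1}$. Call a piece *straight* if its variance is at most $2/(\kappa K^5)$. At most $\kappa\Pi/2$ pieces are not straight.

For any interval $I$ of steps in a straight piece, apply Cauchy–Schwarz to its complete runs and bound the two partial runs directly. This gives

$$\Big\|\sum_{I}X-|I|\bar X\Big\|\le K\lambda\sqrt{\frac2{\kappa K^5}}+\frac{4\sqrt K\lambda}{K^3}\le\eta\lambda,\qquad\eta:=\frac1{8K}.\tag{3}$$

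**Step 6: grids.** A *corner* is a level-$i$ site with address 0. It is *regular* if, for every $l>i$, its clock and all coordinates of $p_l$ are more than $10W\lambda$ from the multiples of $\lambda_l$. Among corners, each such $p_l$ is uniform, and the clock is uniform on a progression of difference $8W\lambda$. The irregular fraction is thus $O(\sum_{l>i}dW\lambda/\lambda_l)=O(d/K^2)<\frac12$.

For a regular corner $(\theta,\xi)$, let $\Psi(u)$ agree with $\Phi_{\theta,\xi}(u)$ above level $i$, and have $x=p_l=u$ and $y_l=0$ for $l\le i$. The corner's *grid* consists of the sites

$$\big(\theta+8\lambda\alpha_0,\ \xi+\lambda\Psi(\alpha')\big),\qquad(\alpha_0,\alpha')\in\mathcal A.$$

The displayed site has address $(\alpha_0,\alpha')$. Requests created by these sites are *grid requests*.

By regularity, the part of $\Phi$ above level $i$ is the same at all sites of the grid and at all vertices within $K\lambda$ steps of its requests. In particular, a site determines $\Psi$ and hence its corner, so the grids are disjoint. There are $|A|Q/(8\lambda)$ sites, and their addresses are equidistributed. Therefore

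$$(\text{number of grids})\cdot|\mathcal A|\ge\frac{|A|Q}{32\lambda}.\tag{4}$$

A piece *serves* a grid request if it visits the request and its trip is assigned the request's window. A straight piece is *efficient* if it serves more than $\kappa K$ grid requests.

**Lemma 7.** *Every piece serves at most $2K$ grid requests, all in one grid. For an efficient piece, their addresses lie in a segment $P$ and their items lie in a bundle of weight $\omega$, with $|P|\omega\le10K$.*

*Proof.* Take two served requests. Their sites differ in $\xi$ by an element of $A_i$. So the sum of $(\pm1,\pm u_s)$ between the visits has the form $\lambda(8b_0,b')$, where $b=(b_0,b')$ is integral and $\|b\|_\infty\le K$.

An element of $A_i$ is determined by $x$ and its entries above level $i$. Since that part of $\Phi$ is constant along the piece, the sites differ in $\xi$ by $\lambda\Psi(b')$. Their addresses differ by $b$ modulo $W$. Both lie in $\mathcal A$, so they differ by exactly $b$, and the sites lie in one grid.

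Distinct requests of a grid differ by at least $\lambda$ in the clock, in $x$, or in $y_i$. Each of these coordinates changes by at most 1 per step. So the piece serves at most $K+1$ requests.

Now let the piece be efficient, and let $v$ be the first coordinate of $\bar X$.

*One request per layer.* Suppose two served requests have the same layer, and let $I$ be the interval between the visits. By (3), $|v||I|\le\eta\lambda$, so throughout $I$ the clock stays within $2\eta\lambda$ of its initial value. All steps of $I$ then lie in phases 3 and 4, where $p_i$ and $y_i$ are fixed. The two requests have the same address and the same item, so they coincide.

Let the extreme served layers differ by $\ell\ge1$. By (3), $8\ell\le|v|K+\eta$. Hence

$$\kappa K<\ell+1\le|v|K.$$

*The segment.* Measure the integer vectors $(8b_0,b')$ from the first served request. By (3), each is within $\eta$ of a multiple of one fixed vector, and these multiples have entries of absolute value at most $K$. Every $2\times2$ minor of two such integer vectors has absolute value at most $4K\eta+2\eta^2<1$, so it vanishes. The addresses are therefore collinear. The segment $P$ between the extreme ones contains them all, and $|P|\le\ell+1\le|v|K$.

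*The bundle.* Let $\mu_s$ be the fraction of the piece's steps that have type $s$. Take a served request with item $h$ and layer $\nu$, and any other served request. Between the two visits, block $\nu$ of $y_i$ changes by $\pm\lambda f_h$. This holds over the integers, since $(K+1)\lambda<Q$.

The piece spans fewer than $W$ layers, so only steps in layer $\nu$ alter this block. Their clocks are within $4\lambda$ of the request's clock. By (3), those between the two visits lie in an interval $I$ with $|I|\le5\lambda/|v|$. Let $N_h$ count the steps of $I$ whose types belong to $h$. Taking inner products with $f_h$ gives

$$\lambda B\le BN_h+D|I|\le BN_h+\lambda B/4.$$

By (3), $\mu(h)|I|\ge N_h-\eta\lambda\ge\lambda/2$, so $\mu(h)\ge|v|/10$. The measure $10\mu/|v|$ thus defines a bundle of weight $10/|v|\le R$ that contains every served item. ∎

**Step 7: counting.** Fix a grid served by $\pi$ efficient pieces. For an item $h$, let $\ell_h$ count those pieces whose bundles contain $h$. Obtain $X_h$ from $\mathcal A$ by deleting their segments. Lemma 5, applied at every address, and the size bound for bundles give

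$$\sum_h|X_h|\ge gkB^2|\mathcal A|-30BK\pi,\qquad\sum_h\ell_h\le RJ\pi.$$

For $h\in\mathcal M_j$, every address in $X_h\cap\chi^{-1}(j)$ gives a request served by no efficient piece. Let $M$ be the number of such requests in the grid. There are at most $DkB^2$ items, so Lemma 6 yields

$$2JM\ge gkB^2|\mathcal A|-30BK\pi-2JD^{15}(RJ\pi+DkB^2)\ge\tfrac12gkB^2|\mathcal A|-31BK\pi.$$

By admissibility, these requests are served by the remaining pieces. Summing over the grids and using Lemma 7,

$$\sum M\le\kappa K\Pi+2K\cdot\frac{\kappa\Pi}2=2\kappa K\Pi,\qquad\sum\pi\le\Pi.$$

Since $4J\kappa=B$, inequality (4) gives $32BK\Pi\ge gkB^2|A|Q/(64\lambda)$. The cost is therefore at least

$$\frac{N^*}Q=\frac{K\lambda\Pi}Q\ge\frac{gkB|A|}{2048}=\frac{gY}{6144}.\qquad∎$$

### E. Proof of Proposition 1

Visiting the regions in decreasing order of score minimizes $F$. Cut this order into $q$ consecutive groups of size at most $\lceil T/q\rceil$. Compute a Hamiltonian path within $\frac32$ of the shortest, as in [1]. Sweep it back and forth, visiting one group per sweep. The travel factor is at most $3q/2$. Each region moves at most $\lceil T/q\rceil-1\le(T-1)/q$ positions from the sorted order, so $F$ grows by a factor of at most $\rho^{1/q}$. ∎

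### F. Proof of Proposition 2 and Corollary 1

Apply Lemma 3 with $G>3\beta+4$, and then Lemma 1 with $E=2N$. Here $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. Put $\delta=\gamma_0/2$, and choose $\rho_0$ with $\rho_0^\delta>12/\gamma_0$.

For a satisfiable formula, a $(\beta,\rho^\delta)$-approximation returns a route with $C\le3\beta Y$ and $F\le3\rho^\delta Y<\frac\gamma4\rho^\gamma Y$. This gives a schedule of cost below $GY$. No such schedule exists for an unsatisfiable formula, so the algorithm decides 3SAT.

For the corollary, $n=1$ and $m=\lceil\varepsilon T\rceil$ give $\rho\to e^{1/\varepsilon}$. For small $\varepsilon$ we have $\rho\ge\rho_0$ and $\rho^\delta\ge\beta$. The numbers $\psi_v$ differ by a factor of at most $4\rho$. ∎

### G. Proof of Proposition 3

Apply Lemma 4, and then Lemma 1 with $E=2N\gamma^{-\lceil2/\varepsilon\rceil}$. Then $\log T=\operatorname{polylog}N$, with an exponent independent of $\varepsilon$. So $3c\log\log T+4<G$ for a small absolute $c$ and large $N$.

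Moreover, $\gamma\ge T^{-\varepsilon/2}$. Since $r$ is fixed, $\frac\gamma4\rho^\gamma>3\exp(T^{1-\varepsilon})$ for large $T$. The test in Appendix F now decides 3SAT with bounded error in quasi-polynomial time. ∎

### H. Proof of Corollary 2

Take the instance of Lemma 4, and let $Z$ bound both its number of requests and its number of days. Write a day as $(z_0,\dots,z_L)$, where $(z_0,\dots,z_i)$ names its level-$i$ window. Put $\Theta=8Z^3$ and $b=Z\Theta^{L-1}+1$. Attach $\Theta^L$ copies of the graph, indexed by $o\in[\Theta]^L$, to one depot, where the server starts.

The $H'=H\Theta^L$ new days are the tuples $(z_0,o_0,\dots,z_{L-1},o_{L-1},z_L)$ in lexicographic order. A level-$i$ *period* consists of the days with a given prefix through $o_i$. For each level-$i$ request in copy $o$, issue $\Theta^i$ duplicates at the start of the corresponding period. End every day with $Zb+1$ requests at the depot. Append $H'$ days containing only these depot requests.

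In the satisfiable case, run each copy's schedule on its own days. Only requests of the current periods are pending, so buffer $b$ suffices. The cost is at most $\Theta^LY$.

In the unsatisfiable case, allow buffer $Zb$. The server must visit the depot while reading each day's final block. Use these visits as day boundaries. Call a level-$i$ request *overdue* if none of its duplicates is served within $\Theta$ level-$i$ period lengths.

A level-$i$ period has at least $H'/(Z\Theta^{i+1})$ days. An overdue request therefore contributes at least $H'/Z$ to the buffer occupancy summed over day boundaries. That sum is at most $2H'Zb$, so at most $2Z^2b\le\Theta^L/2$ requests are overdue.

At least half the copies thus have no overdue request. In such a copy $o$, assign to each trip, at level $i$, the window of the latest period begun whose last coordinate is $o_i$. These periods are exactly $\Theta$ apart, so the trips are admissible. The total cost is at least $\Theta^LGY/2$.

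Finally, $\log T=\operatorname{poly}(D)$ and $Z\ge2^D$. Hence $Z\ge\log^aT$ for large $N$, and $G=\Omega(\log\log T)$. ∎
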